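\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cP}{\mathcal P}
\newcommand{\one}{\mathds 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Hierarchical null controllability across a strong interior degeneracy for a one-dimensional parabolic equation with nonlocal coefficient}
\author{Claude}
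\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider the operator $y_t-\ell(\int y\,dx)(|x|^Ky_x)_x$ on $(-1,1)$, where $K\ge1$ and $\ell$ is a $C^2$ function with bounded derivative that lies between two positive constants. Nothing diffuses through $x=0$, so a control acting in $(0,1)$ cannot by itself bring to rest a state that is nonzero in $(-1,0)$. We determine when it can do so as the leader of a Stackelberg--Nash strategy. We assume that the followers share a regular target vanishing near the final time, and an observation set whose part in $(0,1)$ is compactly contained in the leader's interval. Then all initial states of finite energy can be driven to zero, with the followers in a Nash equilibrium, for all such targets, if and only if $K<2$, $\ell$ is not constant, some follower acts in $(-1,0)$, and the observation set meets $(0,1)$. The time and the cost parameters are arbitrary and the data need not be small. The control crosses the degeneracy through the quadratic term that the nonlocal coefficient creates in the followers' adjoint equation.
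\end{abstract}

\noindent\textbf{MSC Classification (2020)}: Primary: 35K65, 93B05; Secondary: 93C10, 91A65.

\noindent\textbf{Keywords}: Degenerate parabolic equations, one-sided control, Stackelberg--Nash strategy, nonlocal term, moment method.

\section{Introduction}

Fix $T>0$ and $K\ge1$. Set $\Omega=(-1,1)$, $\Omega_-=(-1,0)$, $\Omega_+=(0,1)$, $Q=\Omega\times(0,T)$ and $a(x)=|x|^K$. We are concerned with the multi-objective control of
\begin{equation}\label{eq:pde}
\left\{\begin{aligned}
&y_t-\ell\Big(\int_\Omega y\,dx\Big)(a(x)y_x)_x=h\one_{\cO}+\sum_{i=1}^Nv^i\one_{\cO_i}&&\text{in }Q,\\
&y(-1,t)=y(1,t)=0&&\text{on }(0,T),\\
&y(\cdot,0)=y_0&&\text{in }\Omega.
\end{aligned}\right.
\end{equation}
The \emph{leader} $h$ acts on a nonempty open interval $\cO\subset\Omega_+$. The \emph{followers} $v=(v^1,\dots,v^N)$ act on arbitrary nonempty open sets $\cO_i\subset\Omega$. All controls are square integrable, and $y_0$ belongs to the energy space $H^1_a$ of Section~\ref{sec:nash}. We assume that
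\begin{equation}\label{H1}
\ell\in C^2(\R),\qquad \ell'\text{ is bounded},\qquad 0<\ell_0\le\ell\le\ell_1 .
\end{equation}

One may think of $y$ as a population whose mobility depends on its total size \cite{CL}. Since $K\ge1$, no flux crosses $x=0$. If $v=0$, the restriction of $y$ to $\Omega_-$ is a free solution of a linear equation, run at the speed $\ell(\int y)$. The leader can change this speed and nothing else there. Hence $y(\cdot,T)\neq0$ whenever $y_0$ is nonzero in $\Omega_-$. We ask whether the leader can do better in the presence of followers who pursue only their own objectives.

These objectives are given by the usual functionals
\begin{equation}\label{eq:J}
J_i(h,v)=\frac{\alpha_i}2\iint_{\cO_d\times(0,T)}|y-y_d|^2\,dx\,dt+\frac{\mu_i}2\iint_{\cO_i\times(0,T)}|v^i|^2\,dx\,dt,\qquad \alpha_i,\mu_i>0 .
\end{equation}
The observation set $\cO_d\subset\Omega$ is open. Its part in $\Omega_-$ is arbitrary, and we assume that its other part, which may be empty, satisfies
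\begin{equation}\label{H2}
\overline{\cO_d\cap\Omega_+}\subset\cO .
\end{equation}
The target $y_d$ is called \emph{admissible} if it belongs to the solution space $W$ of Section~\ref{sec:nash} and vanishes for $t$ near $T$. For instance, $y_d=0$ is admissible.

\begin{definition}
Let $y_0$ and $h$ be given. We call $v$ a \emph{Nash equilibrium} if, for each $i$, $v^i$ is a global minimizer of $J_i$ when the other controls are kept fixed. We call $v$ a \emph{Nash quasi-equilibrium} if, for each $i$, the derivative of $J_i$ with respect to $v^i$ vanishes at $v$.
\end{definition}

The game has a weighted potential in the sense of \cite{MS}, namely
\[
\cJ(h,v)=\frac12\iint_{\cO_d\times(0,T)}|y-y_d|^2\,dx\,dt+\sum_{i=1}^N\frac{\mu_i}{2\alpha_i}\iint_{\cO_i\times(0,T)}|v^i|^2\,dx\,dt .
\]
Indeed, $J_i-\alpha_i\cJ$ does not depend on $v^i$. So a minimizer of $\cJ(h,\cdot)$ is a Nash equilibrium.

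Hierarchical control of partial differential equations goes back to Lions \cite{Lions} and D\'iaz and Lions \cite{DL}. Exact controllability under Stackelberg--Nash strategies was obtained in \cite{AFS} for linear and semilinear heat equations. Boundary degeneracy was treated in \cite{AAF}, and semilinear equations with interior degeneracy in \cite{GYZ}. Recent extensions concern degenerate systems in moving domains \cite{GLY} and quasilinear systems \cite{Loli}. For a single control and a nonlocal diffusion coefficient, local null controllability was proved in \cite{FLM} and, with boundary degeneracy, in \cite{DLV}.

Two works are closest to ours. Cannarsa, Ferretti and Martinez \cite{CFM} proved that the linear equation $y_t-(|x|^Ky_x)_x=h\one_\cO$, $0<K<2$, is null controllable from one side if and only if $K<1$. L\'imaco, Barreira, Silva and Yapu \cite{LBSY} obtained hierarchical null controllability for the nonlocal equation on $(0,1)$, with weak degeneracy at $0$, small data and $\cO_d\cap\cO\neq\emptyset$. They pass from quasi-equilibria to equilibria by taking the $\mu_i$ large. They point out that the nonlocal coefficient produces a multiplicative coupling in the optimality system, and they handle it as a remainder in an inverse mapping theorem. In their Section~5 they discuss radial coefficients $a(|x|)$ and strong degeneracy. Equation \eqref{eq:pde} has both features, without any symmetry of the controls. We show that here the multiplicative coupling is what makes control possible, and that it does so in the whole range $1\le K<2$ excluded by \cite{CFM}.

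\begin{theorem}\label{thm:main}
Assume $K\ge1$, \eqref{H1} and \eqref{H2}, and let $T,\alpha_i,\mu_i>0$ be arbitrary. The following statements are equivalent.
\begin{enumerate}
\item[(a)] For $y_d=0$ and every $y_0\in H^1_a$, there are a leader $h$ and an associated Nash quasi-equilibrium such that $y(\cdot,T)=0$.
\item[(b)] For every admissible $y_d$ and every $y_0\in H^1_a$, there is a leader $h$ such that $\cJ(h,\cdot)$ has exactly one minimizer, and this Nash equilibrium gives $y(\cdot,T)=0$.
\item[(c)] $K<2$, $\ell$ is not constant, $\cO_i\cap\Omega_-\neq\emptyset$ for some $i$, and $\cO_d\cap\Omega_+\neq\emptyset$.
\end{enumerate}
\end{theorem}

For $N=1$, the control $v$ in (b) is the only optimal response of the follower. For $N\ge2$ we do not exclude further Nash equilibria that do not minimize $\cJ$. Note that (c) allows $\cO_d\cap\Omega_-=\emptyset$. The followers are then led to bring exactly to rest a region that they do not even observe. When (c) fails, controllability fails for most data.

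\begin{proposition}\label{prop:neg}
Assume $K\ge1$, \eqref{H1} and $y_d=0$. Let $\mathcal C$ be the set of $y_0\in H^1_a$ for which some leader and some associated Nash quasi-equilibrium give $y(\cdot,T)=0$.
\begin{enumerate}
\item[(i)] If $\ell$ is constant, or no $\cO_i$ meets $\Omega_-$, or $\cO_d\cap\Omega_+=\emptyset$, then every element of $\mathcal C$ vanishes in $\Omega_-$.
\item[(ii)] If $K\ge2$, then $\mathcal C$ is meagre in $H^1_a$.
\end{enumerate}
\end{proposition}

The linearization of the optimality system at zero is the system with constant $\ell$. By (i) it is not null controllable, so the usual local method is not available. We use instead that the two halves of the optimality system communicate through two functions of time. One is the diffusivity $\kappa(t)$. The other is a source $u(t)$ in the adjoint equation, which acts as a price that the followers attach to mass. We prove three things: the pair $(\kappa,u)$ controls the system in $\Omega_-$; the leader can produce the required pair; and the leader can make every deviation of the followers unprofitable.

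The first step combines the moment method \cite{FR}, the return method \cite{Coron}, and an iteration on shrinking time intervals in the spirit of \cite{LR}. The last step is related to incentive strategies \cite{HLO}, in which a leader observes the followers and punishes deviations. Our leader plays in open loop, and the punishment comes from the nonlocal coefficient.

\medskip\noindent\textbf{Outline of the paper.} Section~\ref{sec:nash} derives the optimality system from an exact expansion of $\cJ$. Section~\ref{sec:lin} solves the linear control problem in $\Omega_-$. Section~\ref{sec:nonlin} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:neg}, and Section~\ref{sec:comments} lists open questions. Four technical lemmas are proved in Appendices~\ref{appA} and~\ref{appB}, and well-posedness in Appendix~\ref{appC}.

\section{Nash equilibria and the optimality system}\label{sec:nash}

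\subsection{Weighted spaces}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $H=L^2(\Omega)$, and $M(y)=\int_\Omega y\,dx$. Let $H^1_a$ be the space of $y\in H$ that are locally absolutely continuous in $[-1,1]\setminus\{0\}$ and satisfy $\sqrt a\,y_x\in H$ and $y(\pm1)=0$. The form $\int ay_xz_x$ on $H_a^1$ defines the nonnegative self-adjoint operator $Ay=-(ay_x)_x$ with domain
\[
H^2_a=\{y\in H^1_a:\ ay_x\in H^1(\Omega)\}.
\]
Both spaces carry their graph norms. Since $1/a$ is not integrable at $0$, every $y\in H^2_a$ has $(ay_x)(0)=0$, and $A$ is the direct sum of its parts $A_\pm$ in $L^2(\Omega_\pm)$; see \cite{CFM,CMV}. We write $y_\pm$ for restrictions to $\Omega_\pm$, and extend functions on $\Omega_\pm$ by zero unless stated otherwise. Put
\[
W=H^1(0,T;H)\cap L^2(0,T;H^2_a)\cap C([0,T];H^1_a).
\]
If $\kappa:[0,T]\to[\ell_0,\ell_1]$ is measurable, the change of time $s=\int_0^t\kappa$ turns $\partial_t+\kappa A$ into $\kappa(\partial_s+A)$. Hence the Cauchy problem for this operator is well posed in $W$, and
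\begin{equation}\label{eq:reg}
\|y\|_W\le C\big(\|y(0)\|_{H^1_a}+\|y_t+\kappa Ay\|_{L^2(Q)}\big)
\end{equation}
with $C$ independent of $\kappa$. The same holds on subintervals and for the backward equation. Problem \eqref{eq:pde} has a unique solution in $W$ (Appendix~\ref{appC}).

\subsection{Characterization of Nash quasi-equilibria}
Set $B=\sum_i(\alpha_i/\mu_i)\one_{\cO_i}$ and $D=\one_{\cO_d}$. The optimality system consists of the linear equations
\begin{equation}\label{eq:os}
\left\{\begin{aligned}
y_t+\kappa Ay&=h\one_\cO-Bp,&y(0)&=y_0,\\
-p_t+\kappa Ap&=D(y-y_d)-u(t),\qquad&p(T)&=0,
\end{aligned}\right.
\end{equation}
where $u(t)$ is constant in $x$, together with the relations
\begin{equation}\label{eq:closure}
m=M(y),\qquad \kappa=\ell(m),\qquad u=\ell'(m)\,(y,Ap).
\end{equation}

Let $y$ be the state associated with any $(h,v)$. Let $p\in W$ solve the second equation of \eqref{eq:os} under \eqref{eq:closure}; see Appendix~\ref{appC}. Given $\hat v$, let $y+z$ be the state associated with $(h,v+\hat v)$, and put
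\[
r=M(z),\quad \delta=\ell(m+r)-\ell(m),\quad f=\sum_i\hat v^i\one_{\cO_i},\quad
E^2=\|Dz\|_{L^2(Q)}^2+\sum_i\frac{\mu_i}{\alpha_i}\|\hat v^i\|_{L^2}^2 .
\]
Subtracting the two equations gives
\begin{equation}\label{eq:z}
z_t+(\kappa+\delta)Az=f-\delta Ay,\qquad z(0)=0 .
\end{equation}

\begin{proposition}\label{prop:id}
We have
\begin{equation}\label{eq:id}
\begin{split}
\cJ(h,v+\hat v)-\cJ(h,v)={}&\sum_i\iint_{\cO_i\times(0,T)}\Big(\frac{\mu_i}{\alpha_i}v^i+p\Big)\hat v^i\,dx\,dt+\frac12E^2\\
&-\int_0^T\big(\delta-\ell'(m)r\big)(y,Ap)\,dt-\int_0^T\delta\,(z,Ap)\,dt .
\end{split}
\end{equation}
The functionals $J_i$ are differentiable in $v$. The Nash quasi-equilibria are exactly the controls $v^i=-(\alpha_i/\mu_i)p|_{\cO_i}$, where $(y,p)\in W\times W$ solves \eqref{eq:os}--\eqref{eq:closure}.
\end{proposition}

\begin{proof}
By the equation for $p$ and \eqref{eq:z},
\[
\int_0^T(D(y-y_d),z)\,dt=\int_0^T\big[(p,z_t+\kappa Az)+ur\big]dt=\int_0^T\big[(p,f)-\delta(y+z,Ap)+ur\big]dt .
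\]
Expanding the squares in $\cJ$ gives \eqref{eq:id}. By \eqref{H1},
\begin{equation}\label{eq:delta}
|\delta|\le C|r|,\qquad|\delta-\ell'(m)r|\le Cr^2,
\end{equation}
where $C$ depends only on $\ell$ and a bound for $|m|$. So \eqref{eq:z} and Gronwall's inequality give $\sup_t\|z\|\le C\|f\|_{L^2(Q)}$. All terms on the right of \eqref{eq:id} except the first are therefore $O(\|\hat v\|^2_{L^2})$, and the remaining assertions follow.
\end{proof}

\section{Null controllability of the linear system behind the degeneracy}\label{sec:lin}

In this section $1\le K<2$ and some $\cO_i$ meets $\Omega_-$. We work in $\Omega_-$ only, allow complex-valued functions, and treat $\kappa$ and $u$ in \eqref{eq:os} as free controls.

\subsection{Preliminaries}
Let $j_k$ be the positive zeros of the Bessel function $J_\varsigma$, $\varsigma=(K-1)/(2-K)$. By \cite[Proposition~2.4]{CMV}, $A_-$ has the simple eigenvalues $\lambda_k=(1-K/2)^2j_k^2$ and the orthonormal basis of eigenfunctions
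\[
e_k(x)=\frac{\sqrt{2-K}}{|J_\varsigma'(j_k)|}\,|x|^{(1-K)/2}J_\varsigma\big(j_k|x|^{1-K/2}\big).
\]
The same formulas hold for $A_+$. For some $c>0$ and all $k\ge1$,
\begin{equation}\label{eq:spec}
\lambda_k\asymp k^2,\qquad\lambda_{k+1}-\lambda_k\ge ck,\qquad|(1,e_k)|\ge c/k,\qquad(Be_k,e_k)\ge c .
\end{equation}
The first two facts follow from $j_{k+1}-j_k\to\pi$. The third follows from $\lambda_k|(1,e_k)|=|e_k'(-1)|=\sqrt{(2-K)\lambda_k}$. The last holds because $\inf_k\int_\omega e_k^2>0$ for every nonempty open interval $\omega$ \cite[Proposition~2.5]{CMV}.

Take $y_d=0$, use the time $s=\int\kappa\,dt$, and put $\theta=1/\kappa$, $\mathsf u=\theta u$ and $X=(y,p)$. In $\mathcal X=L^2(\Omega_-)^2$ the equations \eqref{eq:os} become
\begin{equation}\label{eq:X}
X'=\cH_{\theta(s)}X+\mathsf u(s)\,\mathbf b,
\end{equation}
where
\[
\cH_\theta=\cH_0+\theta\cM,\qquad\cH_0(y,p)=(-Ay,Ap),\qquad\cM(y,p)=-(Bp,Dy),\qquad\mathbf b=(0,1).
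\]
By a solution we mean a continuous $\mathcal X$-valued weak solution. If $\theta$ is constant, $\mathsf u=0$ and $X$ is a classical solution, then
\begin{equation}\label{eq:ham}
\frac d{ds}(y,p)=-\theta\big[(Bp,p)+(Dy,y)\big].
\end{equation}

\begin{lemma}\label{lem:spec}
For all but finitely many $\theta_0\in(0,1/\ell_0]$, the operator $\cH=\cH_{\theta_0}$ has a Riesz basis of eigenvectors $(X_k)_{k\in\mathbb Z\setminus\{0\}}$ with pairwise distinct eigenvalues $\nu_k$, and the following holds. Write $\mathbf b=\sum_kb_kX_k$ and $\cM X_j=\sum_k\cM_{kj}X_k$.
\begin{enumerate}
\item[(i)] $\nu_k=\operatorname{sgn}(k)\lambda_{|k|}+O(1)$, and $\re\nu_k$ has the sign of $k$.
\item[(ii)] $|b_j|\ge c/j$ for $j>0$. For each $k<0$ there is $j(k)>0$ with $|\cM_{k,j(k)}|\ge c$, and $j(k)=|k|$ for large $|k|$.
\item[(iii)] The closed span $\cS$ of $\{X_k:k<0\}$ is the graph $\{(y,\Pi y)\}$ of a bounded operator $\Pi$ on $L^2(\Omega_-)$ with $(\Pi y,y)\ge0$.
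\end{enumerate}
\end{lemma}

\begin{proof}
Let $0\le\theta\le1/\ell_0$. Then $\cH_\theta$ has compact resolvent, and its spectrum is within distance $d=\|\cM\|/\ell_0$ of $\{\pm\lambda_k\}$. It has no eigenvalue $\nu\in i\R$. Otherwise \eqref{eq:ham}, applied to $e^{\nu s}(y,p)$, would give $\theta Bp=\theta Dy=0$, and $\nu$ would be an eigenvalue of $\cH_0$.

Choose $n$ so large that each disc of radius $d+1$ centred at $\pm\lambda_k$, $k>n$, is disjoint from $i\R$ and from the discs of the same radius about all other eigenvalues of $\cH_0$. Riesz projections depend analytically on $\theta$ and have constant rank \cite[Chapter~VII]{Kato}. So each of these discs contains exactly one eigenvalue $\nu_{\pm k}$, which is simple. The rest of the spectrum in $\{\pm\re z>0\}$ has a Riesz projection $\cP_\pm(\theta)$ of rank $n$.

\emph{High modes.} Put $\mathbf e_k=(0,e_k)$ and $\mathbf e_{-k}=(e_k,0)$ for $k>0$. A unit eigenvector $(y,p)$ for $\nu_k$, $k>n$, satisfies $(A+\nu_k)y=-\theta Bp$ and $(A-\nu_k)p=\theta Dy$. Hence $y=O(k^{-2})$, and the part of $p$ orthogonal to $e_k$ is $O(k^{-3})$. The case $k<-n$ is symmetric. The adjoint $\cH_\theta^*$ has the same form with $B$ and $D$ exchanged. So the eigenvectors $X_k$ and the dual eigenvectors $X_k^*$ can be normalized in such a way that
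\[
X_k=\mathbf e_k+O(k^{-2}),\qquad X_k^*=\mathbf e_k+O(k^{-2}),\qquad(X_k,X_k^*)=1,
\]
uniformly in $\theta$. Thus $b_k=(1,e_k)+O(k^{-2})$ and $\cM_{-k,k}=-(Be_k,e_k)+O(k^{-2})$ for $k>n$. By \eqref{eq:spec}, after enlarging $n$, (ii) holds for these indices.

\emph{Low modes.} Consider three properties of $\theta$:
\begin{itemize}
\item the remaining $2n$ eigenvalues are distinct;
\item the vectors $\cH_\theta^i\cP_+\mathbf b$, $0\le i<n$, span the range of $\cP_+$;
\item the vectors $\cH_\theta^i\cP_-\cM\cP_+\mathbf e_j$, $0\le i<n$, $1\le j\le n$, span the range of $\cP_-$.
\end{itemize}
They hold at $\theta=0$ by \eqref{eq:spec}. Each is implied by the nonvanishing of a real analytic function of $\theta$ which is nonzero at $0$, namely a discriminant or the Gram determinant of $n$ of these vectors. So they hold outside a finite set. For such $\theta_0$, label the low modes according to (i). The second property gives $b_j\ne0$ for $1\le j\le n$. The third gives, for each $-n\le k<0$, some $1\le j\le n$ with $\cM_{kj}\ne0$. This proves (i) and (ii).

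The map $\mathbf e_k\mapsto X_k$ is the identity plus a Hilbert--Schmidt operator. It is injective because $(X_k)$ has a biorthogonal family. Hence it is invertible, and $(X_k)$ is a Riesz basis.

Finally, each $(y,p)\in\cS$ starts an exponentially decaying solution of $X'=\cH X$, classical for $s>0$. By \eqref{eq:ham},
\[
(y,p)_{L^2}=\theta_0\int_0^\infty\big[(Bp(s),p(s))+(Dy(s),y(s))\big]ds\ge0 .
\]
If $y=0$, then $Bp(s)=Dy(s)=0$. So $y'=-Ay$ and $p'=Ap$, and the decaying solution is zero. The map that sends $e_k$ to the first component of $X_{-k}$ is therefore injective. It is the identity plus a Hilbert--Schmidt operator, so it is invertible. This proves (iii).
\end{proof}

\subsection{Moment problems}
Fix $\theta_0$ as in Lemma~\ref{lem:spec}. The lemma gives no lower bound on $b_k$ for $k<0$. For example, if $D=0$ in $\Omega_-$, then $b_{-k}$ is a multiple of $((A+\lambda_k)^{-1}1,Be_k)$, and this integral can vanish. We shall reach these modes by a small modulation of $\theta$. Its effect is measured by the functions
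\[
G_k(z)=\sum_{j\neq0}\frac{\cM_{kj}\,b_j}{z-\nu_j},\qquad k<0 .
\]
The next two lemmas are proved in Appendix~\ref{appA}. We write $\widehat\varphi(z)=\int_\R\varphi(s)e^{-zs}ds$.

\begin{lemma}\label{lem:detune}
For almost every $\sigma\in(0,1)$ there is $c>0$ such that $|G_k(\nu_k-\sigma)|\ge c\exp(-|\nu_k|^{2/3})$ for all $k<0$.
\end{lemma}

Fix such a $\sigma$, smaller than $\frac12\inf_{j\ne k}|\nu_j-\nu_k|$, and put $\mathcal Z=\{\nu_j:j\ne0\}\cup\{\nu_k-\sigma:k<0\}$.

\begin{lemma}\label{lem:bio}
For small $\tau>0$ there are $\varphi_\zeta\in C^\infty(\R)$, $\zeta\in\mathcal Z$, supported in $[-\tau,\tau]$, such that $\widehat{\varphi_\zeta}(\zeta)=1$, $\widehat{\varphi_\zeta}=0$ on $\mathcal Z\setminus\{\zeta\}$, and
$\|\varphi_\zeta\|_{C^1}\le\exp(C\tau^{-2}+C|\zeta|^{2/3})$.
\end{lemma}

\subsection{Null controllability of the linear system}

\begin{lemma}\label{lem:step}
There is $C_*>0$ with the following property. Let $\tau>0$ be small and $\Gamma=\exp(C_*\tau^{-2})$. Let $w\in C_c^\infty(3\tau,7\tau)$ be real, with $|w|\le2$ and $w(s)=e^{\sigma s}$ on $[4\tau,6\tau]$, and let $\theta=\theta_0+\Gamma^{-2}w$. Then each $X^0\in\cS$ is the initial value of a solution $(X,\mathsf u)$ of \eqref{eq:X} on $[0,7\tau]$, depending linearly on $X^0$, such that $\mathsf u$ vanishes at both ends and
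\[
X(7\tau)\in\cS,\qquad\|X(7\tau)\|\le\Gamma^{-1}\|X^0\|,\qquad\sup\|X\|+\|\mathsf u\|_{C^1}\le\Gamma^3\|X^0\| .
\]
\end{lemma}

\begin{proof}
Subscripts on functions denote coordinates in the Riesz basis, and $x_k$ are the coordinates of $X^0$. Define
\[
(\cG F)_k(s)=\int_0^se^{\nu_k(s-s')}F_k\,ds'\quad(k<0),\qquad(\cG F)_k(s)=-\int_s^{7\tau}e^{\nu_k(s-s')}F_k\,ds'\quad(k>0).
\]
Then $(\cG F)'=\cH\cG F+F$, $\cG F(7\tau)\in\cS$ and $\sup\|\cG F\|\le C\|F\|_{L^1(0,7\tau;\mathcal X)}$. Put $\eta=\Gamma^{-2}$. The constants below do not depend on $C_*$. We shall use that, for each $C$,
\begin{equation}\label{eq:sum}
\sum_{k\ge1}\exp\big(C\lambda_k^{2/3}-2\tau\lambda_k\big)\le\exp(C'\tau^{-2}),
\end{equation}
which follows from Young's inequality and \eqref{eq:spec}.

\emph{A trajectory from zero to zero.} Let
\[
\bar u(s)=-\sum_{k<0}\frac{x_k\,e^{5\tau(\nu_k-\sigma)}}{G_k(\nu_k-\sigma)}\,\varphi_{\nu_k-\sigma}(s-5\tau),\qquad\bar X=\cG(\bar u\,\mathbf b).
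\]
By Lemmas~\ref{lem:detune} and~\ref{lem:bio} and \eqref{eq:sum}, $\|\bar u\|_{C^1}\le e^{C\tau^{-2}}\|X^0\|$. Since $\widehat{\bar u}(\nu_j)=0$ for all $j$, both $\bar u$ and $\bar X$ are supported in $[4\tau,6\tau]$. Moreover $(z-\nu_j)\widehat{\bar X_j}(z)=b_j\widehat{\bar u}(z)$. Therefore, for $k<0$,
\begin{equation}\label{eq:cancel}
\int e^{-\nu_ks}\,w\,(\cM\bar X)_k\,ds=\sum_j\cM_{kj}\widehat{\bar X_j}(\nu_k-\sigma)=G_k(\nu_k-\sigma)\,\widehat{\bar u}(\nu_k-\sigma)=-x_k .
\end{equation}

\emph{The effect of the modulation.} For small $\tau$, a Neumann series gives a solution of
\[
Y=\sum_{k<0}x_ke^{\nu_ks}X_k+\cG(w\cM\bar X)+\eta\,\cG(w\cM Y)
\]
with $\sup\|Y\|\le e^{C\tau^{-2}}\|X^0\|$. By \eqref{eq:cancel}, the first two terms cancel at $s=7\tau$. Thus $Y(7\tau)\in\cS$ and $\|Y(7\tau)\|\le\eta\,e^{C\tau^{-2}}\|X^0\|$.

\emph{The initial value.} We have $Y_k(0)=x_k$ for $k<0$, and $Y_j(0)=e^{-3\tau\nu_j}Y_j(3\tau)$ for $j>0$. Let
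\[
u^\flat(s)=\sum_{j>0}b_j^{-1}e^{-2\tau\nu_j}Y_j(3\tau)\,\varphi_{\nu_j}(s-\tau),\qquad X^\flat=\cG(u^\flat\mathbf b).
\]
By Lemma~\ref{lem:spec}(ii) and \eqref{eq:sum}, $\|u^\flat\|_{C^1}\le e^{C\tau^{-2}}\|X^0\|$. We have $\widehat{u^\flat}(\nu_k)=0$ for $k<0$ and $b_j\widehat{u^\flat}(\nu_j)=Y_j(0)$ for $j>0$. Hence $X^\flat=0$ for $s\ge2\tau$, and $Y(0)+X^\flat(0)=X^0$.

Since $wX^\flat=0$, the pair $X=\eta^{-1}\bar X+Y+X^\flat$, $\mathsf u=\eta^{-1}\bar u+u^\flat$ solves \eqref{eq:X}. The estimates hold if $C_*$ is large enough.
\end{proof}

\begin{theorem}\label{thm:lin}
Let $1\le K<2$ and let some $\cO_i$ meet $\Omega_-$. Let $0<T_0<T$, and let $\mathcal I\subset[\ell_0,\ell_1]$ be a nonempty open interval. There are $T_1\in(T_0,T)$, a Lipschitz function $\kappa^\sharp:[T_0,T_1]\to\mathcal I$ with $\kappa^\sharp(T_0)=\kappa^\sharp(T_1)$, and $C>0$ with the following property.

Let $\kappa:[0,T]\to[\ell_0,\ell_1]$ be any measurable extension of $\kappa^\sharp$. Let $y_0\in H^1_a$, and let $F\in L^2(\Omega_-\times(0,T))$ vanish for $t>T_0$. Then there are a Lipschitz function $u^\sharp$ on $[0,T]$, supported in $[T_0,T_1]$, and a solution of
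\[
y_t+\kappa Ay=-Bp,\qquad-p_t+\kappa Ap=Dy+F-u^\sharp(t),\qquad y(0)=y_0\qquad\text{in }\Omega_-
\]
with $y=p=0$ for $t\ge T_1$. They depend linearly on $(y_0,F)$, are real for real data, and satisfy
\[
\|u^\sharp\|_{W^{1,\infty}(0,T)}+\|y\|_W+\|p\|_W\le C\big(\|y_0\|_{H^1_a}+\|F\|_{L^2}\big).
\]
\end{theorem}

\begin{proof}
Choose $\theta_0$ as in Lemma~\ref{lem:spec} with $1/\theta_0\in\mathcal I$.

On $(0,T_0)$ we solve the system with $u^\sharp=0$ and the final condition $p(T_0)=\Pi y(T_0)$. For $\xi\in L^2(\Omega_-\times(0,T_0))$, let $y^\xi$ solve the first equation with right-hand side $-\sqrt B\,\xi$, and let $p^\xi$ then solve the second. We need $\xi-\sqrt B\,p^\xi=0$. This expression is affine in $\xi$. When $y_0=F=0$, integration by parts gives
\[
\int_0^{T_0}(\xi-\sqrt B\,p^\xi,\xi)\,dt=\int_0^{T_0}\big(\|\xi\|^2+\|Dy^\xi\|^2\big)dt+(\Pi y^\xi(T_0),y^\xi(T_0)).
\]
The Lax--Milgram lemma gives a unique solution, with bounds in $C([0,T_0];\mathcal X)$ that do not depend on $\kappa$. Its value $X^1$ at $T_0$ lies in $\cS$.

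Now apply Lemma~\ref{lem:step} on consecutive intervals of lengths $7\tau_n$, with $\tau_n=\tau_1n^{-2}$ and $|w_n'|\le C/\tau_n$, starting from $X^1$. Here $\Gamma_n=\exp(C_*\tau_1^{-2}n^4)$. On the $n$-th interval,
\[
\|\theta-\theta_0\|_{C^1}\le C\tau_n^{-1}\Gamma_n^{-2},\qquad\sup\|X\|+\|\mathsf u\|_{C^1}\le\Gamma_n^3\prod_{i<n}\Gamma_i^{-1}\,\|X^1\| .
\]
Both bounds tend to zero, the second because $\sum_{i<n}i^4-3n^4\to\infty$. We obtain Lipschitz functions $\theta,\mathsf u$ on $[0,S]$, $S=7\sum\tau_n$, and a solution with $X(S)=0$. At both ends $\theta=\theta_0$ and $\mathsf u=0$. The function $\theta$ does not depend on the data.

Return to the time $t=T_0+\int_0^s\theta$, and set $T_1=t(S)$, $\kappa^\sharp=1/\theta$ and $u^\sharp=\mathsf u/\theta$. If $\tau_1$ is small, then $T_1<T$ and $\kappa^\sharp$ takes values in $\mathcal I$. Extend $(y,p,u^\sharp)$ by zero after $T_1$. For real data take real parts, and extend by linearity. Finally, \eqref{eq:reg} applied to each of the two equations gives the bound in $W$.
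\end{proof}

\section{Global null controllability of the nonlinear system}\label{sec:nonlin}

In the first two subsections we assume \eqref{H1}, \eqref{H2} and condition (c) of Theorem~\ref{thm:main}. We fix $y_0\in H^1_a$ and an admissible $y_d$. Constants may depend on both.

Let $I$ be an open interval on which $\ell'\ne0$, and let $T_0\in(0,T)$ be such that $y_d=0$ for $t\ge T_0$. Take $T_1$ and $\kappa^\sharp$ from Theorem~\ref{thm:lin} with $\mathcal I=\ell(I)$, and fix $T_2\in(T_1,T)$. For $0<\eps<T_0$ we prescribe the total mass as the Lipschitz function $m$ such that
\begin{itemize}
\item $m=(\ell|_I)^{-1}\circ\kappa^\sharp$ on $[T_0,T_1]$, and $m$ is constant on $[\eps,T_0]$ and on $[T_1,T_2]$;
\item $m$ is affine on $[0,\eps]$ and on $[T_2,T]$, with $m(0)=M(y_0)$ and $m(T)=0$.
\end{itemize}
Put $\kappa=\ell(m)$ and $\varrho(t)=\int_t^{T_2}\kappa$. The function $m$ is bounded uniformly in $\eps$, and $m([\eps,T_2])$ is a fixed compact subset of $I$.

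By \eqref{H2} we can choose nonempty open intervals $\omega_0\Subset\cO_d\cap\Omega_+$ and $\omega_1,\omega_2\Subset\cO$, with $\omega_1$ to the left of $\cO_d\cap\Omega_+$ and $\omega_2$ to its right. Let $\chi_j\in C_c^\infty(\omega_j)$ be nonnegative with integral one. Let $\vartheta_1,\vartheta_2,\vartheta_3$ be smooth functions on $[0,1]$ that increase from $0$ to $1$, with
\[
\vartheta_j'\in C_c^\infty(\omega_0),\qquad\vartheta_1=1\text{ on }\supp\vartheta_2,\qquad\vartheta_2=1\text{ on }\supp\vartheta_3 .
\]
We write $[A,\vartheta]z=-2a\vartheta'z_x-(a\vartheta')'z$.

\subsection{A controlled quasi-equilibrium}
The leader will adjust $(y,Ap)$ by modifying $y$ in $\omega_2$. This needs a lower bound on $p$ there, up to the time when $p$ vanishes. Let $\varpi(\varrho)=\exp(-\varrho^{-3})$ for $\varrho>0$. Let $g\in C^\infty(\R)$ vanish on $(-\infty,0]$ and satisfy $g''=\varpi$ on $(0,\infty)$. The next two lemmas are proved in Appendix~\ref{appB}.

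\begin{lemma}\label{lem:aux}
Let $\Phi'+A_+\Phi=g\chi_0$, with $\Phi=0$ for $\varrho\le0$. On every bounded interval $(0,\varrho_1]$,
\[
\|A\Phi\|+\|A\Phi'\|\le C\varpi,\qquad(\Phi,A^2\chi_2)\ge c\,\varpi^{6/5}.
\]
\end{lemma}

From now on $\varpi$ stands for $\varpi(\varrho(t))$. On $[T_1,T_2]$, $\kappa$ is a constant independent of $\eps$.

\begin{lemma}\label{lem:source}
Let $\|\tilde y(T_1)\|_{H^1_a}+\sup\varpi^{-1}\|F\|\le C$ on $(T_1,T_2)$. There is $\tilde h\in L^2(\cO\times(T_1,T_2))$ such that the solution of $\tilde y_t+\kappa A_+\tilde y=F+\tilde h\one_\cO$ satisfies, on this interval,
\[
\|\tilde y\|_W+\sup\varpi^{-9/10}\|\tilde y\|+\|\varpi^{-9/10}\tilde y_t\|_{L^2}\le C' ,
\]
where $C'$ depends on the data only through $C$.
\end{lemma}

\begin{proposition}\label{prop:quasi}
There is $C_0$ such that, for all small $\eps$, there are a leader $h$ and a solution $(y,p)\in W\times W$ of \eqref{eq:os}--\eqref{eq:closure} with these properties:
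\begin{enumerate}
\item[(i)] $y(T)=0$, and $M(y)$ is the prescribed function $m$;
\item[(ii)] $p=0$ for $t\ge T_2$, and $Ap=0$ in $\Omega_+\setminus\supp\vartheta_3$ for $t\ge\eps$;
\item[(iii)] $\|y\|_{L^2(0,T;H^2_a)}+\|p\|_{L^2(0,T;H^2_a)}\le C_0$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\psi(t)=(1-t/\eps)_+$. We use two parameters $L\ge1$ and $\gamma_0\in\R$. Constants do not depend on $\eps$, nor on these parameters until they are fixed.

\emph{Step 1: the left side.} Let $(u^\sharp,y_-,p_-)$ be given by Theorem~\ref{thm:lin} with $F=-Dy_d-\gamma_0\ell'(m)\psi$. Put
\[
\gamma=\gamma_0\psi+u^\sharp/\ell'(m),\qquad u=\ell'(m)\gamma,
\]
where the quotient is zero outside $[T_0,T_1]$. Then $\gamma$ and $u$ are Lipschitz, \eqref{eq:os} holds in $\Omega_-$, and $\|u^\sharp\|_\infty\le C(1+\sqrt\eps|\gamma_0|)$. We must now define $(y_+,p_+)$ so that $M(y)=m$ and $(y,Ap)=\gamma$.

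\emph{Step 2: the adjoint state on the right side.} Let $P^\sharp$ solve $-P^\sharp_t+\kappa A_+P^\sharp=-u^\sharp$ with $P^\sharp(T)=0$. Set
\[
P=L\Phi(\varrho)+P^\sharp,\qquad U(t)=-\int_t^Tu^\sharp,\qquad P^\circ=U+\vartheta_3(P-U).
\]
Then $P^\circ\in W$, and $-P^\circ_t+\kappa AP^\circ=Y-u^\sharp$ in $\Omega_+$, where
\[
Y=\kappa\big(Lg(\varrho)\vartheta_3\chi_0+[A,\vartheta_3](P-U)\big)
\]
is supported in $\omega_0$. In the variables $(x,\varrho)$, the function $P-U$ solves $z_\varrho-(az_x)_x=Lg\chi_0$ and vanishes for $\varrho\le0$. By interior parabolic regularity, each of its derivatives is bounded in $\omega_0$ by $C(L+\|u^\sharp\|_\infty)$. As $\kappa$ is Lipschitz, $Y\in W$, and $\sup_t\|Y\|_{H^2_a}\le C(L+\|u^\sharp\|_\infty)$.

In $\cO_d\cap\Omega_+$ the state will be equal to
\[
\hat y=(1-\psi)(y_d+Y)+\psi\,e^{-tA}y_0 .
\]
Accordingly, let $p_+$ solve $-p_t+\kappa A_+p=D(\hat y-y_d)-u$ with $p(T)=0$. Then $p_+=P^\circ+p^\eps$, where $p^\eps$ solves the backward equation with the source
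\[
\psi\big[D(e^{-tA}y_0-y_d)-Y-\gamma_0\ell'(m)\big].
\]
So $p^\eps=0$ for $t\ge\eps$, and $\|p^\eps\|_W\le C\sqrt\eps(L+|\gamma_0|)$. The function $p=p_-+p_+$ satisfies (ii). Its source belongs to $H^1(0,T;H)$ and vanishes near $T$. Differentiating the equation in the time $s=\int\kappa$ shows that $Ap\in H^1(0,T;H)$.

\emph{Step 3: the parameters.} The function $p$ is affine in $\gamma_0$. In $W$, its value at $\gamma_0=0$ has norm at most $CL$, and its slope has norm at most $C\sqrt\eps$. So for small $\eps$ we can choose $\gamma_0$, with $|\gamma_0|\le CL$, such that
\begin{equation}\label{eq:compat}
\gamma_0=(A^{1/2}y_0,A^{1/2}p(0))=(y_0,Ap(0)).
\end{equation}
Next, consider
\[
q=(p,A^2\chi_2)=L(\Phi(\varrho),A^2\chi_2)+(P^\sharp+p^\eps,A^2\chi_2).
\]
The last term vanishes for $t\ge T_1$. If $\eps\le L^{-2}$, it is bounded independently of $L$ and $\eps$. For $t\in[0,T_1]$, $\varrho(t)$ stays in a fixed compact subset of $(0,\infty)$. By Lemma~\ref{lem:aux} we can fix $L$ so that, for all small $\eps$,
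\begin{equation}\label{eq:q}
q\ge1\ \text{ on }[0,T_1],\qquad q\ge c\,\varpi^{6/5}\ \text{ on }[T_1,T_2).
\end{equation}
On $[T_1,T_2]$ we have $p=L\vartheta_3\Phi(\varrho)$ and $\hat y=Y$. Hence, on that interval,
\begin{equation}\label{eq:small}
\|p\|+\|Ap\|+\|Ap_t\|+|q_t|+\|\hat y\|+\|\hat y_t\|\le C\varpi .
\end{equation}

\emph{Step 4: the state on the right side.} Let $\tilde y$ solve $\tilde y_t+\kappa A_+\tilde y=-Bp_+$ on $[0,T_1]$ with $\tilde y(0)=(y_0)_+$. Continue it on $[T_1,T_2]$ by Lemma~\ref{lem:source} with $F=-Bp_+$, and then by zero. Choose $\beta\in C_c^\infty(\cO)$ with $\beta=1$ on $\cO_d\cap\Omega_+$, and put
\[
y^1=y_-+(1-\beta)\tilde y+\beta\hat y .
\]
Then $y^1\in W$, $y^1(0)=y_0$, and $y^1=0$ for $t\ge T_2$. Finally, define
\[
c_1=m-M(y^1),\qquad c_2=\frac{\gamma-(y^1+c_1\chi_1,Ap)}{q},\qquad y=y^1+c_1\chi_1+c_2A\chi_2,
\]
with $c_2=0$ on $[T_2,T]$. Clearly $c_1\in H^1_0(0,T)$. The function $c_2$ is locally $H^1$ in $[0,T_2)$, and $c_2(0)=0$ by \eqref{eq:compat}. On $[T_1,T_2)$ it equals $-(y^1,Ap)/q$. There \eqref{eq:q}, \eqref{eq:small} and Lemma~\ref{lem:source} give
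\[
|c_2|\le C\varpi^{7/10},\qquad|c_2'|\le C\varpi^{-1/5}\|y^1_t\|+C\varpi^{1/2}.
\]
Hence $c_2\in H^1_0(0,T)$. So $y\in W$, $y(0)=y_0$ and $y(T)=0$.

Since $M(A\chi_2)=0$ and $(A\chi_2,Ap)=q$, we have $M(y)=m$ and $(y,Ap)=\gamma$. This is \eqref{eq:closure}. Since $y=\hat y$ in $\cO_d\cap\Omega_+$, the second equation of \eqref{eq:os} holds. The difference $y-y_--\tilde y$ is supported in a compact subset of $\cO$. Therefore $h=y_t+\kappa Ay+Bp\in L^2(Q)$ vanishes outside $\cO$, and the first equation holds too.

It remains to check (iii). The functions $p$, $y_-$ and $\tilde y$ are bounded in $W$ uniformly in $\eps$. So $y^1$ is bounded in $L^2(0,T;H^2_a)\cap L^\infty(0,T;H)$. Then $c_1$ is bounded in $L^\infty$, and $c_2$ is bounded in $L^2$ by \eqref{eq:q} and the estimate above.
\end{proof}

\subsection{Equilibrium and quasi-equilibrium}
Let $(h,y,p)$ be as in Proposition~\ref{prop:quasi}, and $v^i=-(\alpha_i/\mu_i)p|_{\cO_i}$. This is a critical point of a functional that need not be convex. To make it the global minimum, the leader hides a large profile of zero mass in $\omega_1$. The profile stays there as long as the diffusivity equals $\kappa$, and leaks into $\cO_d$ otherwise. Let $\phi(t)=(t-\eps)_+(T-t)$ and, for $R>0$,
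\[
y^R=y+R\phi A\chi_1,\qquad h^R=h+R\big(\phi'A\chi_1+\kappa\phi A^2\chi_1\big).
\]
We have $M(y^R)=m$ and $Dy^R=Dy$. By Proposition~\ref{prop:quasi}(ii), also $(y^R,Ap)=(y,Ap)$. So $(y^R,p)$ solves \eqref{eq:os}--\eqref{eq:closure} with the leader $h^R$, and $y^R(T)=0$.

\begin{proposition}\label{prop:global}
If $\eps$ is small enough and then $R$ is large enough, $v$ is the unique minimizer of $\cJ(h^R,\cdot)$.
\end{proposition}

\begin{proof}
We use the notation $z,r,\delta,f,E$ of Section~\ref{sec:nash} for a deviation $\hat v$ from $(h^R,v)$. Equation \eqref{eq:z} reads
\begin{equation}\label{eq:zR}
z_t+(\kappa+\delta)Az=f-\delta Ay-R\phi\,\delta A^2\chi_1,\qquad z(0)=0 .
\end{equation}
In Steps 1 and 2 the constants do not depend on $\eps$, $R$ or $\hat v$.

\emph{Step 1: estimates away from $\omega_1$.} Extend $\vartheta_1$ and $\vartheta_2$ by $1$ to $\Omega_-$. We claim that
\begin{equation}\label{eq:C1}
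\|r'\|_{L^2(0,T)}+\sup_{[0,T]}\|\vartheta_2z\|+\sup_{[0,\eps]}\|z\|\le C_1E .
\end{equation}
Put $\mathcal N(t)=E+\|f-\delta Ay\|_{L^2(\Omega\times(0,t))}$. Multiply \eqref{eq:zR} by $\vartheta_1^2z$, which vanishes in $\omega_1$. This gives
\[
\frac12\frac d{dt}\|\vartheta_1z\|^2+(\kappa+\delta)\|\sqrt a(\vartheta_1z)_x\|^2=(f-\delta Ay,\vartheta_1^2z)+(\kappa+\delta)\int_{\omega_0}a\,\vartheta_1'^{\,2}z^2\,dx .
\]
Since $\ell_0\le\kappa+\delta\le\ell_1$ and $\omega_0\subset\cO_d$, we get $\|\vartheta_1z\|_{L^2(0,t;H^1_a)}\le C\mathcal N(t)$. The function $\vartheta_2z$ solves the equation with source $\vartheta_2(f-\delta Ay)+(\kappa+\delta)[A,\vartheta_2](\vartheta_1z)$. By \eqref{eq:reg}, its $W$-norm on $(0,t)$ is at most $C\mathcal N(t)$. Moreover $1-\vartheta_2\in H^2_a$ and $(A^2\chi_1,1-\vartheta_2)=M(A^2\chi_1)=0$, so
\[
\frac d{dt}(z,1-\vartheta_2)=(f-\delta Ay,1-\vartheta_2)-(\kappa+\delta)(z,A(1-\vartheta_2)).
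\]
Here $A(1-\vartheta_2)$ is supported in $\omega_0$. As $r=M(\vartheta_2z)+(z,1-\vartheta_2)$, we obtain $\|r'\|_{L^2(0,t)}\le C\mathcal N(t)$. By \eqref{eq:delta},
\[
r(t)^2\le CE^2+C\int_0^tr^2\|Ay\|^2\,dt' .
\]
Gronwall's inequality and Proposition~\ref{prop:quasi}(iii) give $\sup|r|\le CE$, and so $\mathcal N(T)\le CE$. This bounds the first two terms in \eqref{eq:C1}. The third is bounded because $\phi=0$ on $[0,\eps]$.

\emph{Step 2: the cost of a deviation.} The first term on the right of \eqref{eq:id} vanishes. We have $p=0$ for $t\ge T_2$, and $(z,Ap)=(\vartheta_2z,Ap)$ for $t\ge\eps$. Hence \eqref{eq:delta}, \eqref{eq:C1} and Proposition~\ref{prop:quasi}(iii) yield
\begin{equation}\label{eq:C2}
\cJ(h^R,v+\hat v)-\cJ(h^R,v)\ge\tfrac12E^2-C_2E\sup_{[0,T_2]}|r| .
\end{equation}
If the left-hand side is nonpositive, the triangle inequality gives $E\le2\sqrt{2\cJ(h^R,v)}\le E_0$ for a constant $E_0$. Since $\ell'\neq0$ on $I$, there are $r_0,c_0>0$ such that
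\begin{equation}\label{eq:inj}
|\delta(t)|\ge c_0|r(t)|\qquad\text{whenever }t\in[\eps,T_2]\text{ and }|r(t)|\le r_0 .
\end{equation}
We now fix $\eps$ so small that $C_1\sqrt\eps<\min\{r_0/E_0,\ 1/(2C_2)\}$.

\emph{Step 3: the limit $R\to\infty$.} Suppose that the conclusion fails along a sequence $R_n\to\infty$. Then there are $\hat v_n\ne0$ with $\cJ(h^{R_n},v+\hat v_n)\le\cJ(h^{R_n},v)$. By Step 2,
\begin{equation}\label{eq:contra}
0<E_n\le E_0,\qquad\sup_{[0,T_2]}|r_n|\ge E_n/(2C_2).
\end{equation}
By \eqref{eq:C1}, after extraction, $r_n$ and $r_n/E_n$ converge uniformly. Since $\delta_n=r_n\int_0^1\ell'(m+\xi r_n)\,d\xi$, we also have uniform limits $\kappa+\delta_n\to\kappa_\infty$ and $\delta_n/E_n\to d$. By \eqref{eq:zR} and \eqref{eq:reg}, $z_n/(R_nE_n)$ is bounded in $W$. A weak limit $Z$ satisfies
\[
Z_t+\kappa_\infty AZ=-\phi\,d\,A^2\chi_1,\qquad Z(0)=0,\qquad DZ=0,
\]
the last because $\|Dz_n\|_{L^2(Q)}\le E_n$.

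Choose an eigenfunction $e_j$ of $A_+$ with $(\chi_1,e_j)\ne0$, and put $\mathsf k(s)=(e^{-sA}A^2\chi_1,De_j)$. This Dirichlet series contains $e^{-\lambda_js}$ with the coefficient $\lambda_j^2(\chi_1,e_j)\|De_j\|^2\ne0$. Being analytic for $s>0$, it vanishes on no interval. In the time $s=\int\kappa_\infty$, the identity $(Z,De_j)=0$ says that $\mathsf k*(\phi d/\kappa_\infty)=0$ on the whole time interval. Titchmarsh's theorem \cite{Tit} states that if the convolution of two integrable functions vanishes on $(0,S)$, they vanish on $(0,S_1)$ and $(0,S_2)$ respectively, with $S_1+S_2\ge S$. Thus $\phi d=0$, that is,
\[
\sup_{[\eps,T]}|\delta_n|=o(E_n).
\]
On $[0,\eps]$, \eqref{eq:C1} gives $|r_n|\le C_1\sqrt\eps E_n<\min\{r_0,E_n/(2C_2)\}$. For large $n$, \eqref{eq:inj} prevents the continuous function $|r_n|$ from reaching $r_0$ in $[\eps,T_2]$. So \eqref{eq:inj} applies throughout this interval, and $\sup_{[\eps,T_2]}|r_n|=o(E_n)$. This contradicts \eqref{eq:contra}.
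\end{proof}

\subsection{Necessity of the conditions}
We now assume only $K\ge1$ and \eqref{H1}. The following lemma is a variant of the backward uniqueness argument of Lions and Malgrange \cite{LM}.

\begin{lemma}\label{lem:bu}
Let $\kappa:[0,T]\to[\ell_0,\ell_1]$ be measurable. Let $(z_n)$ be bounded in $W$, with $z_n(T)=0$ and
\[
\|\partial_tz_n+\kappa Az_n\|\le C\int_t^T\|z_n\|\,dt'+\epsilon_n(t),\qquad\epsilon_n\to0\text{ in }L^2(0,T).
\]
Then $z_n\to0$ in $C([0,T];H)$.
\end{lemma}

\begin{proof}
After a change of time, $\kappa=1$. For $\lambda>0$ put $Z=e^{\lambda t^2/2}z_n$. Then
\[
\int_0^Te^{\lambda t^2}\|\partial_tz_n+Az_n\|^2dt\ge2\int_0^T(Z_t,(A-\lambda t)Z)\,dt=\lambda\int_0^T\|Z\|^2dt-\|A^{1/2}z_n(0)\|^2 .
\]
The weight is increasing, so the left-hand side is at most $C\int\|Z\|^2+C_\lambda\|\epsilon_n\|_{L^2}^2$, with $C$ independent of $\lambda$. Hence $\limsup\|z_n\|^2_{L^2(Q)}\le C/(\lambda-C)$ for all large $\lambda$. We conclude with $\|z_n(t)\|^2\le2\|z_n\|_{L^2(Q)}\|\partial_tz_n\|_{L^2(Q)}$.
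\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:neg}]
(i) Let $(y,p)$ solve \eqref{eq:os}--\eqref{eq:closure} with $y_d=0$ and $y(T)=0$. In each of the three cases,
\[
\|Bp_-(t)\|\le C\int_t^T\|y_-\|\,dt' .
\]
If no $\cO_i$ meets $\Omega_-$, this is trivial. If $\ell$ is constant, then $u=0$ and it follows from the equation for $p_-$. If $\cO_d\cap\Omega_+=\emptyset$, it follows from $\|Dy\|\le\|y_-\|$, $|u|\le C\|Ay\|\|p\|$ and Gronwall's inequality. Lemma~\ref{lem:bu}, applied to the constant sequence $y_-$, gives $y_-=0$.

(ii) Let $\mathcal C_n$ be the set of $y_0\in\mathcal C$ that admit a controlled solution with $\|y\|_W+\|p\|_W\le n$. Take a sequence in $\mathcal C_n$, with solutions $(y^j,p^j)$. The functions $\kappa_j$ are bounded in $H^1(0,T)$ and the $u_j$ in $L^2(0,T)$. After extraction, $\kappa_j\to\kappa$ uniformly and $u_j$ converges weakly. The differences $z=(y^i-y^j)_-$ and $\bar p=(p^i-p^j)_-$ vanish at $T$ and satisfy, as $i,j\to\infty$,
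\[
z_t+\kappa Az=-B\bar p+o(1),\qquad-\bar p_t+\kappa A\bar p=Dz-(u_i-u_j)+o(1)\qquad\text{in }L^2 .
\]
The map from a scalar source $u\in L^2(0,T)$ to the solution of the backward equation in $L^2(Q)$ has a bounded $H$-valued kernel, so it is compact. The contribution of $u_i-u_j$ to $\bar p$ therefore tends to zero in $L^2$. By Lemma~\ref{lem:bu}, $z(0)\to0$.

So the restrictions to $\Omega_-$ of the elements of $\mathcal C_n$ form a relatively compact subset of $L^2(\Omega_-)$. No ball of $H^1_a$ has this property when $K\ge2$. Indeed, for $0\ne\chi\in C_c^\infty(\Omega_-)$, the functions $\sqrt j\chi(jx)$ are bounded in $H^1_a$, have constant $L^2$ norm and tend weakly to zero. Hence each $\mathcal C_n$ is nowhere dense.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:quasi} and~\ref{prop:global} show that (c) implies (b), with the leader $h^R$. By Proposition~\ref{prop:id}, a Nash equilibrium is a quasi-equilibrium, so (b) implies (a). By Proposition~\ref{prop:neg} and Baire's theorem, (a) implies (c).
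\end{proof}

\section{Additional comments and open questions}\label{sec:comments}

\subsection{The observation set}
Hypothesis \eqref{H2} asks more than the intersection condition of \cite{LBSY}, and the degeneracy is of a different kind, so Theorem~\ref{thm:main} does not contain their result. We used \eqref{H2} to prescribe the state in $\cO_d\cap\Omega_+$ and to find the unobserved intervals $\omega_1$ and $\omega_2$. Theorem~\ref{thm:lin} and Proposition~\ref{prop:neg} do not need it. We do not know whether (c) implies (a) when only $\cO_d\cap\cO\ne\emptyset$, for example when $\cO_d=\Omega$.

\subsection{More general games}
Two questions remain open for $N\ge2$. The first is whether the leader can also exclude all other Nash equilibria. The second concerns followers with different targets or observation sets. Each of them then has a separate price $u_i=\ell'(m)(y,Ap^i)$, and in general there is no potential.

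\subsection{Other degenerate systems}
The theorem is proved for $a=|x|^K$ only. It would be natural to treat the general strongly degenerate coefficients discussed in \cite[Section~5.2]{LBSY}. For a degenerate interface in higher dimension a new idea is needed, because $\sum1/\lambda_k$ then diverges and Lemma~\ref{lem:bio} is not available.

\appendix

\section{Proofs of Lemmas~\ref{lem:detune} and~\ref{lem:bio}}\label{appA}

Let $\mathcal Z_0$ be either $\{\nu_j\}$ or $\mathcal Z$. By \eqref{eq:spec} and Lemma~\ref{lem:spec}, it is uniformly separated, lies in a horizontal strip, and has at most $C\sqrt\rho$ points in $\{|z|\le\rho\}$ for every $\rho>0$. Put
\[
\Delta(z)=\prod_{\zeta'\in\mathcal Z_0}(1-z/\zeta'),\qquad\Delta_\zeta(z)=\prod_{\zeta'\in\mathcal Z_0\setminus\{\zeta\}}(1-z/\zeta').
\]
Then
\begin{equation}\label{eq:prod}
\max\{|\Delta(z)|,|\Delta_\zeta(z)|\}\le e^{C\sqrt{|z|}},\qquad|\Delta_\zeta(\zeta)|\ge e^{-C\sqrt{|\zeta|}\log(2+|\zeta|)} .
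\end{equation}
The upper bound follows by comparison with $\prod_n(1+C|z|/n^2)$. For the lower bound, there are at most $C\sqrt{|\zeta|}$ factors with $|\zeta'|\le2|\zeta|$, each of modulus at least $c/|\zeta|$. The product of the others has modulus at least $\exp(-2|\zeta|\sum_{|\zeta'|>2|\zeta|}|\zeta'|^{-1})\ge e^{-C\sqrt{|\zeta|}}$.

\begin{proof}[Proof of Lemma~\ref{lem:detune}]
Take $\mathcal Z_0=\{\nu_j\}$. The function
\[
\Xi_k=\Delta\,G_k=-\sum_j\cM_{kj}\,b_j\,\nu_j^{-1}\Delta_{\nu_j}
\]
is entire, and $|\Xi_k(z)|\le Ce^{C\sqrt{|z|}}$ uniformly in $k$. At $z=\nu_{j(k)}$ only one term survives. So Lemma~\ref{lem:spec}(ii) and \eqref{eq:prod} give $|\Xi_k(\nu_{j(k)})|\ge e^{-C|k|\log(2+|k|)}$.

We use the minimum modulus theorem \cite[Chapter~I, Theorem~11]{Levin}. If $F$ is holomorphic in $|z|\le2e\rho$, $F(0)=1$ and $0<\eta\le1$, then
\[
\log|F(z)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z'|=2e\rho}|F(z')|
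\]
for $|z|\le\rho$, outside a family of discs whose radii add up to at most $4\eta\rho$. Apply it to $F(z)=\Xi_k(\nu_{j(k)}+z)/\Xi_k(\nu_{j(k)})$ with $\eta=k^{-4}$ and $\rho=|\nu_k-\nu_{j(k)}|+1\le Ck^2$. We find
\[
|\Xi_k(\nu_k-\sigma)|\ge e^{-C|k|\log^2(2+|k|)}
\]
for all $\sigma\in(0,1)$ outside a set of measure at most $Ck^{-2}$. By the Borel--Cantelli lemma, for almost every $\sigma$ this holds for all large $|k|$. Dividing by $|\Delta(\nu_k-\sigma)|\le e^{C|k|}$ gives the claim for these $k$, because $|\nu_k|^{2/3}\asymp|k|^{4/3}$. For the finitely many other $k$, it suffices to discard the countably many $\sigma$ for which some $\nu_k-\sigma$ is a zero of $\Delta\,\Xi_k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bio}]
This is the classical multiplier construction \cite{FR}. Take $\mathcal Z_0=\mathcal Z$. Let $\psi_0(s)=c\exp(-(1-s^2)^{-2})$ on $(-1,1)$, extended by zero, with integral one. It is of Gevrey class $3/2$, so $|\widehat{\psi_0}(i\xi)|\le Ce^{-c|\xi|^{2/3}}$ for $\xi\in\R$. Since $\psi_0$ is even and nonnegative, $\re\widehat{\psi_0}(\tau\zeta)\ge\cos1$ when $\tau|\im\zeta|\le1$. The entire function
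\[
z\longmapsto\frac{\Delta_\zeta(z)\,\widehat{\psi_0}(\tau z)}{\Delta_\zeta(\zeta)\,\widehat{\psi_0}(\tau\zeta)}
\]
has exponential type at most $\tau$ and takes the required values on $\mathcal Z$. By \eqref{eq:prod} and Young's inequality, its modulus at $i\xi$ is at most $\exp(C|\zeta|^{2/3}+C\tau^{-2}-\frac c2|\tau\xi|^{2/3})$. By the Paley--Wiener theorem it equals $\widehat{\varphi_\zeta}$ for a smooth $\varphi_\zeta$ supported in $[-\tau,\tau]$. Fourier inversion gives the $C^1$ bound.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:aux} and~\ref{lem:source}}\label{appB}

\begin{proof}[Proof of Lemma~\ref{lem:aux}]
We have $A\Phi(\varrho)=\int_0^\varrho g(\varrho-s)e^{-sA}A\chi_0\,ds$, and $0\le g,g'\le C\varpi$ on $(0,\varrho_1]$. This gives the upper bounds.

Put $\mathsf k(s)=(e^{-sA}\chi_0,\chi_2)$. It is nonnegative, as the semigroup preserves positivity. The supports of $\chi_0$ and $\chi_2$ are disjoint, so $\mathsf k(0)=\mathsf k'(0)=0$. Hence
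\[
(\Phi(\varrho),A^2\chi_2)=\int_0^\varrho g(\varrho-s)\mathsf k''(s)\,ds=\int_0^\varrho\varpi(\varrho-s)\mathsf k(s)\,ds .
\]
Choose $x_1$ with $\chi_0(x_1)>0$. For large $\Lambda$, the function $e^{-\Lambda x/s}-e^{-\Lambda/s}$ is a subsolution in $(x_1,1)\times(0,1)$, because
\[
(\partial_s-\partial_xa\partial_x)e^{-\Lambda x/s}=\Lambda s^{-2}(x-a\Lambda+a's)\,e^{-\Lambda x/s}\le0 .
\]
It vanishes at $s=0$ and at $x=1$, and lies below $e^{-sA}\chi_0$ at $x=x_1$ for small $s$. The maximum principle gives $\mathsf k(s)\ge e^{-\Lambda/s}$ for small $s$. So $(\Phi,A^2\chi_2)$ is positive for all $\varrho>0$. For small $\varrho$, integration over $\varrho/40<s<\varrho/20$ gives
\[
(\Phi(\varrho),A^2\chi_2)\ge\frac\varrho{40}\exp\big(-(0.95\varrho)^{-3}-40\Lambda/\varrho\big)\ge\varpi(\varrho)^{6/5},
\]
since $0.95^{-3}<6/5$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:source}]
We follow the source term method of \cite{LTT}. By \cite[Theorem~2.4]{CMV}, for $1\le K<2$ any state $z\in L^2(\Omega_+)$ of the equation $z_t+\kappa A_+z=h\one_\cO$ can be driven to zero in time $\tau\le T$ by a control of norm at most $e^{C/\tau}\|z\|$.

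Define $t_n$, $n\ge0$, by $\varrho(t_n)=\varrho_n=0.99^n\varrho(T_1)$. On $[t_n,t_{n+1}]$ let $y_n$ solve the equation with source $F$ and no control. It starts from $\tilde y(T_1)$ if $n=0$, and from zero otherwise. On $[t_{n+1},t_{n+2}]$ remove the source and drive $y_n$ to zero with a control $h_n$. Extend both by zero. By \eqref{eq:reg},
\[
\|y_n\|_W+\|h_n\|_{L^2}\le C\exp\big(C/\varrho_n-\varrho_n^{-3}\big).
\]
On $[t_n,t_{n+2}]$ we have $\varpi^{-9/10}\le\exp(0.96\,\varrho_n^{-3})$. So $\tilde y=\sum y_n$ and $\tilde h=\sum h_n$ have the required properties.
\end{proof}

\section{Well-posedness}\label{appC}

Let $y_0\in H^1_a$ and fix the right-hand side of \eqref{eq:pde} in $L^2(Q)$. For $m\in C([0,T])$, let $y[m]\in W$ solve the linear problem with $\kappa=\ell(m)$. By \eqref{eq:reg}, $\|Ay[m]\|_{L^2(Q)}$ is bounded independently of $m$. Therefore
\[
\|y[m_1](t)-y[m_2](t)\|\le\int_0^t|\ell(m_1)-\ell(m_2)|\,\|Ay[m_2]\|\,dt'\le C\Big(\int_0^t|m_1-m_2|^2dt'\Big)^{1/2}.
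\]
Some iterate of $m\mapsto M(y[m])$ is thus a contraction of $C([0,T])$, and \eqref{eq:pde} has a unique solution $y\in W$.

For the adjoint equation, let $\bar p\in C([0,T];H)$, and let $p\in W$ solve the backward problem with source $D(y-y_d)-\ell'(m)(Ay,\bar p)$. Since $Ay\in L^2(Q)$,
\[
\|p_1(t)-p_2(t)\|\le C\Big(\int_t^T\|\bar p_1-\bar p_2\|^2dt'\Big)^{1/2},
\]
and the same argument gives a unique fixed point.

\begin{thebibliography}{99}\small

\bibitem{AAF} F.~D. Araruna, B.~S.~V. Ara\'ujo, E. Fern\'andez-Cara, Stackelberg--Nash null controllability for some linear and semilinear degenerate parabolic equations, \emph{Math. Control Signals Systems} 30 (2018).

\bibitem{AFS} F.~D. Araruna, E. Fern\'andez-Cara, M.~C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 21 (2015), 835--856.

\bibitem{CFM} P. Cannarsa, R. Ferretti, P. Martinez, Null controllability for parabolic operators with interior degeneracy and one-sided control, \emph{SIAM J. Control Optim.} 57 (2019), 900--924.

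\bibitem{CMV} P. Cannarsa, P. Martinez, J. Vancostenoble, The cost of controlling strongly degenerate parabolic equations, \emph{ESAIM Control Optim. Calc. Var.} 26 (2020). Statements are numbered as in arXiv:1801.01380.

\bibitem{CL} M. Chipot, B. Lovat, Some remarks on nonlocal elliptic and parabolic problems, \emph{Nonlinear Anal.} 30 (1997), 4619--4627.

\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}, Amer. Math. Soc., 2007.

\bibitem{DLV} R. Demarque, J. L\'imaco, L. Viana, Local null controllability for degenerate parabolic equations with nonlocal term, \emph{Nonlinear Anal. Real World Appl.} 43 (2018), 523--547.

\bibitem{DL} J.~I. D\'iaz, J.-L. Lions, On the approximate controllability of Stackelberg--Nash strategies, in \emph{Ocean Circulation and Pollution Control}, Springer, 2004, 17--27.

\bibitem{FR} H.~O. Fattorini, D.~L. Russell, Exact controllability theorems for linear parabolic equations in one space dimension, \emph{Arch. Rational Mech. Anal.} 43 (1971), 272--292.

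\bibitem{FLM} E. Fern\'andez-Cara, J. L\'imaco, S.~B. de Menezes, Null controllability for a parabolic equation with nonlocal nonlinearities, \emph{Systems Control Lett.} 61 (2012), 107--111.

\bibitem{GLY} A.~S. Gamboa, J. L\'imaco, L.~P. Yapu, Nash--Stackelberg controllability for coupled systems of degenerate equations in non-cylindrical domains, arXiv:2602.07582.

\bibitem{GYZ} H. Gao, W. Yang, M. Zhang, Hierarchical control for the semilinear parabolic equations with interior degeneracy, arXiv:2310.19254.

\bibitem{HLO} Y.-C. Ho, P.~B. Luh, G.~J. Olsder, A control-theoretic view on incentives, \emph{Automatica} 18 (1982), 167--179.

\bibitem{Kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, 1976.

\bibitem{LR} G. Lebeau, L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{Levin} B.~Ya. Levin, \emph{Distribution of Zeros of Entire Functions}, revised ed., Amer. Math. Soc., 1980.

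\bibitem{LBSY} J. L\'imaco, J.~C. Barreira, S. Silva, L.~P. Yapu, Hierarchical null controllability of a degenerate parabolic equation with nonlocal coefficient, arXiv:2509.19505.

\bibitem{Lions} J.-L. Lions, Some remarks on Stackelberg's optimization, \emph{Math. Models Methods Appl. Sci.} 4 (1994), 477--487.

\bibitem{LM} J.-L. Lions, B. Malgrange, Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques, \emph{Math. Scand.} 8 (1960), 277--286.

\bibitem{LTT} Y. Liu, T. Takahashi, M. Tucsnak, Single input controllability of a simplified fluid-structure interaction model, \emph{ESAIM Control Optim. Calc. Var.} 19 (2013), 20--42.

\bibitem{Loli} C. Loli, G.~J. Bautista, J. L\'imaco, R. Lobosco, D. Nina-Huaman, L.~P. Yapu, Hierarchical local null controllability for a non-degenerate quasi-linear parabolic system, arXiv:2608.24379.

\bibitem{MS} D. Monderer, L.~S. Shapley, Potential games, \emph{Games Econom. Behav.} 14 (1996), 124--143.

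\bibitem{Tit} E.~C. Titchmarsh, The zeros of certain integral functions, \emph{Proc. London Math. Soc.} (2) 25 (1926), 283--302.

\end{thebibliography}
\end{document}
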